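\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,times}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\indic}{{\bf 1}}
\newcommand{\bp}{\noindent{\textbf{Proof.}}\ }
\newcommand{\ep}{\hfill $\Box$\medskip}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Analysis of the Agreement-Based Algorithm\\ for Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the concentration theorem of Bonald and Combes for their agreement-based algorithm, which estimates the error probabilities of a set of labellers by solving a scalar fixed-point equation. A single use of the triangle inequality in the plane shows that the fixed point exists, is unique and is stable. The proof needs no differentiation, and it improves the exponent of the bound from $\gamma^3$ to $\gamma^2$, where $\gamma\le 1$ is the gap parameter of the model. We deduce their bound on the cumulative regret, with the announced constant. Their bound on the simple regret is false as stated; we give a counterexample and a corrected version.
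\end{abstract}

{\bf Keywords:} Crowdsourcing; agreement rates; concentration inequalities; regret.

\section{Introduction}

When several people answer the same binary question, the best way to combine their answers depends on how often each of them errs. These error probabilities must usually be learnt without access to any true answer. Bonald and Combes \cite{BC16} showed that one counter per labeller is enough. Their agreement-based (AB) algorithm records how often each labeller agrees with the others, and converts these rates into error probabilities through a fixed-point equation in one real variable. Their main result \cite[Theorem 1]{BC16}, on which their regret analysis rests, is a sub-Gaussian bound on the estimation error.

The probabilistic part of this result is Hoeffding's inequality. The difficulty is deterministic: when the agreement rates are perturbed, the equation must still have a unique solution, and this solution must move by an amount that does not grow with the number of labellers. In \cite{BC16}, these three properties have three separate proofs. Uniqueness comes from a bound on a derivative, existence from an auxiliary function and two propositions about it, and stability from the implicit function theorem and a comparison of partial derivatives. Two more partial derivatives are then estimated to return to the error probabilities.

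In this paper, we obtain the three properties from one observation: moving the agreement rates by $\epsilon$ has no more effect on the equation than moving its unknown by $2\epsilon$. The perturbed equation therefore changes sign within $2\epsilon$ of the true solution. An algebraic identity then gives the error probabilities. The complete proof consists of Propositions \ref{pr:compare} and \ref{pr:true} and Appendix \ref{app:conc}. It uses no result of \cite{BC16} and yields a stronger bound, for the same algorithm under the same assumption.

Section \ref{sec:related} discusses earlier work. Section \ref{sec:model} recalls the algorithm and proves the key inequality. The guarantees on the estimation error and on the regret are stated in Section \ref{sec:perf} and, after some closing remarks in Section \ref{sec:conc}, proved in the Appendix.

\section{Related Work}\label{sec:related}

The model is the symmetric binary case of that of Dawid and Skene \cite{DS79}. The algorithm is due to Bonald and Combes \cite{BC16}, and so is the plan of combining Hoeffding's inequality with a deterministic stability estimate. Our Proposition \ref{pr:true} is essentially their Proposition 3, and the case $u=u'$ of our Proposition \ref{pr:compare} is their Proposition 2. The new step is to let both arguments vary at once, which makes their Propositions 4, 5 and 6 unnecessary. This also repairs their existence argument. Indeed, their Proposition 5 relies on the inequality $p_i^2+(1-p_i)^2\le\frac12$, whose direction is wrong, and for $p=(0,0,\frac14)$ its conclusion reads $\frac23>\frac{25}{36}$.

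We know of no other proof for the AB algorithm. Later guarantees concern different estimators, such as triangular estimation \cite{BC17}, which stores a statistic for each pair of labellers, the method of Ma et al.~\cite{MOSS17} for sparsely interacting labellers, and the streaming Bayesian algorithm of Manino, Tran-Thanh and Jennings \cite{MTJ19}. We take from \cite{BC17} the parametrization by reliabilities. Similar square-root formulas appear in the work of Oikonomou \cite{O11} on matrices with zero diagonal and given row sums.

The regret analysis uses familiar tools. Pairing opposite vectors of answers, and comparing the true and estimated models in total variation, are both found in the study of weighted majority votes by Berend and Kontorovich \cite{BK13}. The exponential moment that we compute is a perturbation of the classical Chernoff bound, which gives the error exponent of the optimal vote; see Gao, Lu and Zhou \cite{GLZ16}.

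\section{Model and Algorithm}\label{sec:model}

\subsection{Model}

There are $n\ge3$ labellers and a sequence of independent tasks. The true answer $G(t)$ to task $t$ is uniform on $\{-1,1\}$. Given $G(t)$, the outputs $X_1(t),\ldots,X_n(t)$ of the labellers are independent, and $X_i(t)$ equals $G(t)$, $-G(t)$ or $0$ with respective probabilities $\alpha(1-p_i)$, $\alpha p_i$ and $1-\alpha$. The answer probability $\alpha\in(0,1]$ is known, while the vector $p\in[0,1]^n$ of error probabilities is not. We write
$$
\theta_i=1-2p_i\in[-1,1],\qquad m=\frac1n\sum_{i=1}^n\theta_i,\qquad \kappa=\frac{n-2}{n}\in(0,1).
$$
The standing assumption is that of \cite{BC16}.

\begin{assumption}\label{a:mean}
The average error probability is less than $\frac12-\frac1n$, that is, $m>\frac2n$.
\end{assumption}

\subsection{Agreement-based algorithm}

\subsubsection*{Agreement rates}

If labellers $i$ and $j$ both answer, they agree with probability $\frac12(1+\theta_i\theta_j)$. The agreement rate of labeller $i$ and its unbiased estimate after $t\ge1$ tasks are
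\begin{equation}\label{eq:a}
a_i=\frac1{n-1}\sum_{j\ne i}\frac{1+\theta_i\theta_j}2,\qquad
\hat a_i(t)=\frac1t\sum_{s=1}^t\frac1{(n-1)\alpha^2}\sum_{j\ne i}\indic\{X_i(s)X_j(s)=1\}.
\end{equation}

\subsubsection*{Fixed-point equation}

The following functions are those of \cite{BC16}, written using $1-\kappa^2=4(n-1)/n^2$. We allow any $u\in\RR^n$, since $\hat a_i(t)$ can exceed $1$. Let
$$
\delta_i(u,v)=v-(1-\kappa^2)(2u_i-1),
$$
and let $v_0(u)$ be the least $v\ge0$ at which all the $\delta_i(u,v)$ are non-negative. For $v\ge v_0(u)$, set
$$
f(u,v)=\left(\frac1{n-2}\sum_{i=1}^n\sqrt{\delta_i(u,v)}\right)^2,\qquad
g_i(u,v)=\frac12+\frac n4\left(\sqrt{\delta_i(u,v)}-\sqrt v\right).
$$
When the equation $v=f(u,v)$ has exactly one solution $v(u)$, we put $\phi(u)=g(u,v(u))$. The AB estimate of $p$ is $\hat p(t)=\phi(\hat a(t))$ if this is defined, and $(\frac12,\ldots,\frac12)$ by default.

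Here is the key inequality.

\begin{proposition}\label{pr:compare}
Let $v\ge v_0(u)$ and $v'\ge v_0(u')$. Then
$$
v'-v\ge2\|u'-u\|_\infty\quad\Longrightarrow\quad f(u',v')-v'\ge f(u,v)-v,
$$
and if the first inequality is strict, so is the second. In particular, taking $u'=u$, the equation $v=f(u,v)$ has at most one solution.
\end{proposition}
\bp
Let $h=v'-v-2(1-\kappa^2)\|u'-u\|_\infty$, so that $\delta_i(u',v')\ge\delta_i(u,v)+h$ for all $i$. The hypothesis gives $h\ge\kappa^2(v'-v)\ge0$. By the triangle inequality for the $n$ vectors $(\sqrt{\delta_i(u,v)},\sqrt h)$ of the plane,
$$
\left(\sum_{i=1}^n\sqrt{\delta_i(u,v)+h}\right)^2\ge\left(\sum_{i=1}^n\sqrt{\delta_i(u,v)}\right)^2+n^2h.
$$
Dividing by $(n-2)^2$, we get $f(u',v')-f(u,v)\ge h/\kappa^2\ge v'-v$. The last inequality is strict when the hypothesis is.
\ep

At the true agreement rates, everything is explicit. Let $d_i=m-2\theta_i/n$, which is positive by Assumption \ref{a:mean}.

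\begin{proposition}\label{pr:true}
We have $\delta_i(a,m^2)=d_i^2$ for all $i$, $v(a)=m^2$ and $\phi(a)=p$.
\end{proposition}
\bp
By \eqref{eq:a}, $(n-1)(2a_i-1)=\theta_i(nm-\theta_i)$, so $\delta_i(a,m^2)=m^2-4\theta_i(nm-\theta_i)/n^2=d_i^2$. Since $\sum_i d_i=(n-2)m$, we get $f(a,m^2)=m^2$. Finally, $g_i(a,m^2)=\frac12+\frac n4(d_i-m)=p_i$.
\ep

\subsection{Weighted majority vote}

This subsection is needed for the regret only. For $z\in[0,1]^n$, let $L_z$ be the law of $X(t)$ given $G(t)=1$ when the error probabilities are $z$. On seeing the answers $x$, the {\it vote with parameter $z$} returns the sign of $L_z(x)-L_z(-x)$, and tosses a fair coin in case of a tie. For $z\in(0,1)^n$, this is the weighted majority vote, given by the sign of $w(z)^Tx$ with $w_i(z)=\log(1/z_i-1)$. The vote with parameter $p$ is the optimal decision \cite{NP82}; we denote its output by $G^\star(t)$ and its weights by $w=w(p)$.

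The output $\hat G(t+1)$ of the AB algorithm is the vote with parameter $\hat p(t)$, where $\hat p(0)$ is the default value. The weights are left undefined in \cite{BC16} when $\hat p(t)$ falls outside $[0,1]^n$. In this case we project $\hat p(t)$ onto $[0,1]^n$ before voting, which cannot increase its distance to $p$.

\section{Performance guarantees}\label{sec:perf}

\subsection{Accuracy of the estimation}

As in \cite{BC16}, the bounds depend on the gap $\gamma=v(a)-v_0(a)$. By Proposition \ref{pr:true},
\begin{equation}\label{eq:gamma}
\gamma=\min(m^2,d_1^2,\ldots,d_n^2)\in(0,1].
\end{equation}

\begin{theorem}\label{th:conc}
For all $t\ge1$ and $\varepsilon\in(0,\frac38]$,
$$
\PP(\|\hat p(t)-p\|_\infty\ge\varepsilon)\le2n\exp\left(-\frac{2\gamma^2\alpha^4}9\,t\varepsilon^2\right).
$$
\end{theorem}

The proof is in Appendix \ref{app:conc}. Since $2\gamma^2/9\ge\gamma^3/8$, the theorem of Bonald and Combes follows at once.

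\begin{corollary}[Theorem 1 of \cite{BC16}]
For all $t\ge1$ and $\varepsilon\in(0,\frac1{20}]$,
$$
\PP(\|\hat p(t)-p\|_\infty\ge\varepsilon)\le2n\exp\left(-\frac{\gamma^3\alpha^4}8\,t\varepsilon^2\right).
$$
\end{corollary}

\subsection{Regret}

The simple regret and the cumulative regret are
$$
r(t)=\PP(\hat G(t)\ne G(t))-\PP(G^\star(t)\ne G(t)),\qquad R(t)=\sum_{s=1}^tr(s).
$$
Let $\eta=\min_ip_i(1-p_i)$. When $\eta>0$, let $\lambda$ be the least non-zero value of $|w^Tx|$ over $x\in\{-1,0,1\}^n$, and let $c=\frac14\min(\lambda\eta,\frac15)$. The next result is derived from Theorem \ref{th:conc} in Appendix \ref{app:regret}.

\begin{theorem}\label{th:regret}
If $\eta>0$ then, for all $t\ge1$,
$$
r(t+1)\le2n\exp\left(-\frac{2\gamma^2\alpha^4}9\left(\frac{\lambda\eta}{n+\lambda}\right)^2t\right)
\qquad\text{and}\qquad
R(t)\le\frac{16n}{\gamma^3\alpha^4c^2}.
$$
\end{theorem}

The bound on $R(t)$ is exactly that of \cite[Theorem 2]{BC16}. It is obtained there by summing the inequality
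\begin{equation}\label{eq:false}
r(t)\le2n\exp\left(-\gamma^3\alpha^4c^2t/8\right).
\end{equation}
The proof of \eqref{eq:false} uses $\lambda$ as a lower bound on the non-zero values of $\frac1n|w^Tx|$, and so drops a factor $n$. As shown in Appendix \ref{app:false}, the inequality itself fails, so that the bound on $R(t)$ requires another argument.

\begin{proposition}\label{pr:false}
Let $n\ge5$ be odd, $\alpha=1$ and $p=(\frac14,\ldots,\frac14)$. Then
$$
\liminf_{t\to\infty}\frac1t\log r(t)\ge-\frac3n.
$$
Since here $c=\frac1{20}$ and $\gamma\ge\frac9{100}$, inequality \eqref{eq:false} is false for large $n$.
\end{proposition}

\section{Conclusion}\label{sec:conc}

We have reduced the analysis of the AB estimator to one comparison inequality, which locates the perturbed fixed point directly. This shortens the proof of the concentration theorem and lowers the resulting sample complexity by a factor $1/\gamma$. The stability estimate (Lemma \ref{lem:stable} below) is deterministic, so it also applies to other estimates of the agreement rates, such as the exponentially weighted averages proposed in \cite{BC16} for non-stationary environments.

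\appendix

\section{Proof of Theorem \ref{th:conc}}\label{app:conc}

\subsection{Intermediate result}

\begin{lemma}\label{lem:stable}
If $\epsilon=\|u-a\|_\infty\le\gamma/8$, then $\phi(u)$ is defined and $\|\phi(u)-p\|_\infty\le3\epsilon/\gamma$.
\end{lemma}
\bp
For every $v$ in the interval $I=[m^2-2\epsilon,m^2+2\epsilon]$ and every $i$, Proposition \ref{pr:true} gives
\begin{equation}\label{eq:close}
|v-m^2|\le2\epsilon,\qquad|\delta_i(u,v)-d_i^2|\le4\epsilon.
\end{equation}
By \eqref{eq:gamma}, the four numbers $v$, $m^2$, $\delta_i(u,v)$, $d_i^2$ are then at least $\gamma/2$. In particular, $f(u,v)-v$ is defined and continuous on $I$. Comparing it with $f(a,m^2)-m^2=0$ by Proposition \ref{pr:compare}, we see that it is non-positive at the left end of $I$ and non-negative at the right end. So the equation $v=f(u,v)$ has a solution $v\in I$, and has no other solution by Proposition \ref{pr:compare}.

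Fix $i$ and, for this $v$, let
$$
\theta_i'=1-2g_i(u,v)=\frac n2\left(\sqrt v-\sqrt{\delta_i(u,v)}\right),\qquad D'=\sqrt v+\sqrt{\delta_i(u,v)},\qquad D=m+d_i.
$$
Then $\theta_i'D'=2(1-\frac1n)(2u_i-1)$, and likewise $\theta_iD=2(1-\frac1n)(2a_i-1)$. Subtracting,
$$
(\theta_i'-\theta_i)D'=4\left(1-\tfrac1n\right)(u_i-a_i)-\theta_i(D'-D).
$$
Any $x,y\ge\gamma/2$ satisfy $\sqrt x+\sqrt y\ge\sqrt{2\gamma}$, and hence $|\sqrt x-\sqrt y|\le|x-y|/\sqrt{2\gamma}$. Thus $D'\ge\sqrt{2\gamma}$ and, by \eqref{eq:close}, $|D'-D|\le6\epsilon/\sqrt{2\gamma}$. Since $|\theta_i|\le1$ and $\gamma\le1$,
$$
2|\phi_i(u)-p_i|=|\theta_i'-\theta_i|\le\frac{4\epsilon}{\sqrt{2\gamma}}+\frac{3\epsilon}\gamma\le\frac{6\epsilon}\gamma.
$$
\ep

\subsection{Proof}

Hoeffding's inequality \cite{H63} states that the average of $t$ independent variables with values in $[0,b]$ differs from its mean by $\epsilon$ or more with probability at most $2\exp(-2t\epsilon^2/b^2)$. By \eqref{eq:a}, $\hat a_i(t)$ is such an average, with mean $a_i$ and $b=\alpha^{-2}$. As $\gamma\varepsilon/3\le\gamma/8$, Lemma \ref{lem:stable} and a union bound give
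$$
\PP(\|\hat p(t)-p\|_\infty\ge\varepsilon)\le\PP\left(\|\hat a(t)-a\|_\infty\ge\frac{\gamma\varepsilon}3\right)\le2n\exp\left(-\frac{2\gamma^2\alpha^4}9\,t\varepsilon^2\right).
$$
\ep

\section{Proof of Theorem \ref{th:regret}}\label{app:regret}

\subsection{Preliminary result}

Let $\pi_z(x)$ be the probability that the vote with parameter $z$ returns $-1$ on $x$. Since $\pi_z(-x)=1-\pi_z(x)$, this vote errs with probability $\sum_xL_p(x)\pi_z(x)$. Pairing $x$ with $-x$, we find that this exceeds the error probability of the optimal decision by
\begin{equation}\label{eq:rho}
\rho(z)=\sum_{x:\,L_p(x)>L_p(-x)}\big(L_p(x)-L_p(-x)\big)\pi_z(x)\in[0,1].
\end{equation}
The tasks being independent, $r(t+1)=\EE[\rho(\hat p(t))]$, where $\hat p(t)$ now denotes the projected estimate. Note also that $\eta\le e^{-\lambda}$: some $w_i$ is non-zero by Assumption \ref{a:mean}, and then $p_i(1-p_i)\le e^{-|w_i|}\le e^{-\lambda}$.

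\begin{lemma}\label{lem:vote}
Let $z\in[0,1]^n$ and $\epsilon=\|z-p\|_\infty$. If $\epsilon<\lambda\eta/(n+\lambda)$, then $\rho(z)=0$. In all cases,
$$
\rho(z)\le27n\left(\frac\epsilon{\lambda\eta m}\right)^3.
$$
\end{lemma}
\bp
Let $B$ be the set of those $x$ that contribute a non-zero term to \eqref{eq:rho}, so that $\rho(z)\le L_p(B)-L_p(-B)$. If $\epsilon<\eta$, then $y(1-y)\ge\eta-\epsilon$ for $y$ between $p_i$ and $z_i$. The mean value theorem and the definition of $B$ then give
\begin{equation}\label{eq:weights}
\|w(z)-w\|_\infty\le\frac\epsilon{\eta-\epsilon},\qquad\text{and}\qquad w^Tx\ge\lambda,\quad w(z)^Tx\le0\quad\text{for all }x\in B.
\end{equation}
So $B$ is empty when $n\epsilon/(\eta-\epsilon)<\lambda$, which is the first claim. For the second, we consider two cases, and use in both that $y^3e^{-y}\le\frac32$ for $y\ge0$.

Suppose that $\epsilon>\eta m/3$. We have $L_z(B)\le L_z(-B)$, and the product measures $L_p$ and $L_z$ are at total variation distance at most $n\epsilon$. Hence
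$$
\rho(z)\le2n\epsilon\le\frac{18n\epsilon^3}{(\eta m)^2}\le27n\left(\frac\epsilon{\lambda\eta m}\right)^3,
$$
because $\lambda^3\eta m\le\lambda^3e^{-\lambda}\le\frac32$.

Suppose that $0<\epsilon\le\eta m/3$. Let $k=m(\eta-\epsilon)/\epsilon$ and $\xi=k(w(z)-w)$, and note that $k-\frac12\ge\frac{\eta m}\epsilon-\frac32\ge\frac{\eta m}{2\epsilon}$. By \eqref{eq:weights}, $\|\xi\|_\infty\le m$ and, for $x\in B$,
$$
-\left(\tfrac12w+\xi\right)^Tx=\left(k-\tfrac12\right)w^Tx-k\,w(z)^Tx\ge\frac{\lambda\eta m}{2\epsilon}.
$$
On the other hand,
$$
\sum_xL_p(x)e^{-(\frac12w+\xi)^Tx}=\prod_{i=1}^n\left(1-\alpha+\alpha\sqrt{1-\theta_i^2}\,\cosh\xi_i\right)\le\left(1-\alpha+\alpha\sqrt{1-m^2}\,\cosh m\right)^n\le1.
$$
Here we used the inequality of arithmetic and geometric means with the concavity of $y\mapsto\sqrt{1-y^2}$, and then the bounds $\sqrt{1-m^2}\le e^{-m^2/2}$ and $\cosh m\le e^{m^2/2}$. By Markov's inequality,
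$$
\rho(z)\le L_p(B)\le\exp\left(-\frac{\lambda\eta m}{2\epsilon}\right)\le12\left(\frac\epsilon{\lambda\eta m}\right)^3.
$$
\ep

\subsection{Proof}

The bound on $r(t+1)$ follows from the first claim of Lemma \ref{lem:vote} and Theorem \ref{th:conc} with $\varepsilon=\lambda\eta/(n+\lambda)\le\frac14$.

Now let $\varepsilon_0=\lambda\eta m/(3n^{1/3})\le\frac13$ and $K=2\gamma^2\alpha^4\varepsilon_0^2/9$. The second claim reads $\rho(z)\le(\|z-p\|_\infty/\varepsilon_0)^3$, so by Theorem \ref{th:conc},
$$
r(t+1)=\int_0^13y^2\,\PP\big(\rho(\hat p(t))>y^3\big)\,dy\le\int_0^13y^2\min\big(1,2ne^{-Ky^2t}\big)\,dy.
$$
For $b>0$, comparison with an integral gives $\sum_{t\ge1}\min(1,2ne^{-bt})\le(1+\log2n)/b\le2n^{1/3}/b$. Using $r(1)\le1$, $m^2\ge\gamma$, $\lambda\eta\le1$ and $c\le\lambda\eta/4$, we obtain
$$
R(t)\le1+\frac{6n^{1/3}}K=1+\frac{243n}{\gamma^2m^2\alpha^4\lambda^2\eta^2}\le\frac{256n}{\gamma^3\alpha^4\lambda^2\eta^2}\le\frac{16n}{\gamma^3\alpha^4c^2}.
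$$
\ep

The event bounded at the end of Appendix \ref{app:conc} contains the event that $\phi(\hat a(t))$ is undefined. Theorem \ref{th:regret} therefore remains true if another rule, such as the simple majority vote, is used in the default case.

\section{Proof of Proposition \ref{pr:false}}\label{app:false}

We use a change of measure. Write $n=2k+1$. Let $p_i'=\frac14-\frac1n$ and $x_i=-1$ for $i\le k$, and let $p_i'=\frac14$ and $x_i=1$ for $i>k$. The derivative of $y\mapsto\log(1/y-1)$ is at most $-4$, so
$$
w^Tx=\log3>0,\qquad w(p')^Tx\le\log3-\frac{4k}n<0.
$$
Let $A_t$ be the event that $\pi_{\hat p(t)}(x)=1$, and let $\PP'$ denote probability under $p'$. By Theorem \ref{th:conc} applied to $p'$, we have $\PP'(A_t)\to1$. The likelihood ratio $\Lambda_t=d\PP'/d\PP$ of the sample $(G(s),X(s))_{s\le t}$ is a product of $kt$ independent factors, and
$$
\EE[\Lambda_t^2]=\left(1+\frac{16}{3n^2}\right)^{kt}\le e^{3t/n}.
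$$
The Cauchy--Schwarz inequality gives $\PP'(A_t)^2\le e^{3t/n}\,\PP(A_t)$. By \eqref{eq:rho},
$$
r(t+1)\ge\big(L_p(x)-L_p(-x)\big)\,\PP'(A_t)^2\,e^{-3t/n}.
$$
The first factor is positive and does not depend on $t$, which proves the claim.
\ep

\end{document}
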